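# The Markov Blanket Is Optimal at Every Feature Budget, up to a Logarithmic Factor, When Causal Mechanisms Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Markov blanket of a target remains nearly optimal for prediction when only a small part of it can be used. The classical optimality theorem concerns the whole blanket. It gives no protection under a budget, since one remote variable can summarize arbitrarily many weak members of the blanket. We show that this failure requires coordination between mechanisms.

Take any Bayesian network with $n$ features and a binary target whose local mechanisms satisfy three boundedness conditions. Let the directions of the effects into and out of the target be random. With high probability, for every $k$, some $O(k\log n)$ members of the blanket predict within $\varepsilon$ of the best $k$ features in the network. This holds even if those features are chosen with full knowledge of the network, and adaptively for each case. The numbers of direct causes and direct effects are unrestricted, the network outside the blanket is arbitrary, and faithfulness is not assumed. The logarithm is necessary, and so is each assumption.

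For direct effects with additive Gaussian noise we find the exact constant. The best classifier in any fixed class $\mathcal H$ is matched using the $(2+o(1))\ln|\mathcal H|$ strongest direct effects.

**Keywords:** Markov blanket, causal feature selection, parsimony, independence of causal mechanisms, communication complexity

## 1. Introduction

This paper asks whether a small and highly predictive feature set can be found among the direct causes, direct effects and spouses of a target $T$. These variables form the Markov blanket $MB(T)$, and together they carry all the information about $T$ in the data. A disease, however, may act directly on thousands of genes, while the sample size or the cost of an assay allows only a few dozen to be used. The relevant comparison is then between a small part of the blanket and a small set chosen freely.

The answer determines how far causal feature selection is justified. Aliferis et al. (2010a) found that local causal methods give very compact feature sets with little loss of predictivity. They also found that non-causal methods can predict equally well from features scattered across the network. They noted that the supporting theory covers only the large-sample limit, and they asked what remains of the optimality of the blanket outside that limit. We answer the question for feature budgets: when mechanisms are independent, confining selection to the blanket costs a logarithmic factor in the number of features and no more.

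Section 2 reviews earlier work and Section 3 gives definitions. Section 4 presents a selection procedure and the main theorem. Section 5 gives the exact constant for Gaussian effects. Section 6 shows that the bounds and assumptions are needed, and Section 7 discusses the findings. Both theorems are proved in Appendix A.

## 2. Background

### 2.1 Prior results on the optimality of the Markov blanket

Koller and Sahami (1996) introduced Markov blankets to feature selection. Tsamardinos and Aliferis (2003) showed that the blanket is the smallest set with optimal predictivity, for suitable learners and losses. Aliferis et al. (2010a) built their Generalized Local Learning framework on this result. Their companion paper (2010b) examines small samples empirically. It also discusses *information synthesis*, in which a remote variable is more informative than individual members of the blanket.

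Later work relates causal and non-causal selection criteria (Yu et al., 2018), bounds the loss from discarding features by conditional mutual information (Beraha et al., 2019), and revisits the value of the blanket for tabular prediction (Wan et al., 2026). In general, the best subsets of different sizes need not be related (Cover and Van Campenhout, 1977). We know of no earlier bound, for general graphs, on how many blanket members are needed to match the best $k$ unrestricted features.

### 2.2 Synopsis of the ideas on which the proofs build

Our randomness assumption is a weak form of parameter independence (Heckerman et al., 1995) and of the independence of causal mechanisms (Janzing and Schölkopf, 2010), combined with a sign symmetry. The closest conceptual precedent is the theorem of Donoho (1993) that a signal class invariant under sign changes in a basis is best compressed in that basis.

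For weak direct effects we reduce feature selection to two-party correlation testing and apply an inequality of Hadar et al. (2019). For strong direct effects we use a sunflower-type argument, related to DNF sparsification (Gopalan et al., 2013). For direct causes we combine conditioning on random coordinates (Montanari, 2008; Raghavendra and Tan, 2012), the energy distance (Székely and Rizzo, 2013) and convex concentration (Talagrand, 1996).

The constant 2 of Section 5 has counterparts in distributed estimation and testing of a correlation (Hadar et al., 2019; Sahasranand and Tyagi, 2021). Our matching example adapts the maximum-of-Gaussians scheme of Hadar and Shayevitz (2019).

### 2.3 Focus of the paper

There are three obstacles to a general theorem. First, a remote variable may compute any function of the blanket, and a predictor on $k$ features may have exponentially many parameters, so counting predictors is useless. Second, the strength of a direct effect depends on spouses, which may be shared among effects or may descend from other effects. Third, direct causes may be dependent in any way, so individually weak causes cannot simply be ignored.

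## 3. Notation and definitions

The target takes values in $\{-1,1\}$. The other $n\ge2$ variables form the vector $X$. Outside Section 5, each has at most $q\ge2$ values. The joint law factorizes over a directed acyclic graph, and $MB(T)$ is the set of parents, children and spouses of $T$. A loss $\ell(t,a)\in[0,1]$ is fixed and is continuous on a compact set of actions $a$. Entropies use natural logarithms, and $|\cdot|$ applied to a vector is the Euclidean norm.

**Definition 1: Bayes risk.** For a feature set $\boldsymbol S$, $R(\boldsymbol S)$ is the least expected loss of a function of $\boldsymbol S$.

**Definition 2: Randomly signed network.** A network is *randomly signed with bounds* $(d,\gamma,v)$, where $d,v\ge1$ and $\gamma>0$, if the following hold.

a. The mechanism of the target is
$$P(T=1\mid\text{parents})=\psi\Big(\boldsymbol Z_0,\ \sum_{j=1}^p\omega_j\,g_j(\boldsymbol Z_j)\Big),\qquad \sum_j\max|g_j|^2\le v .$$
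Each of $\boldsymbol Z_0,\dots,\boldsymbol Z_p$ is a set of at most $d$ parents. Each $\psi(z,\cdot):\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz.

b. Each child $Y_i$ of $T$, for $1\le i\le m$, has a set $\boldsymbol U_i$ of at most $d$ other parents, and
$$P(Y_i=y\mid \boldsymbol U_i=u,\,T=t)=Q_i(y\mid u,\sigma_it).$$

c. All entries in the conditional probability tables of the $Y_i$, and of the members of the $\boldsymbol U_i$, are at least $\gamma$.

d. The *signs* $\omega_j,\sigma_i\in\{-1,1\}$ are independent and uniform. Everything else is fixed before they are drawn.

Condition (a) includes logistic and probit models with any number of causes. It also includes arbitrary tables on $d$ causes. The sign $\sigma_i$ exchanges the roles of the two values of $T$ in the table of $Y_i$. Thus (d) holds, after conditioning, under any prior that draws mechanisms independently and is invariant under these sign changes. Outside the blanket, the network may be dense, deterministic or unfaithful.

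The next definition describes the methods with which the blanket must compete.

**Definition 3: Dialogue.** A *dialogue* $\Gamma$ with *budget* $b\ge1$ is a finite rooted tree with at most $e^b$ leaves, fixed before the signs are drawn. Each internal node belongs to an analyst or to a laboratory. At a laboratory node, a fixed function of $X$ selects the branch. A *strategy* selects a branch at every analyst node and an action at every leaf, and so defines a predictor. We write $R(\Gamma)$ for the least expected loss of a strategy chosen with full knowledge of the network, including the signs.

For example, let the analyst name a feature and the laboratory report its value, $k$ times in succession. The budget is $k\ln(nq)$. The strategies include the Bayes predictor on every set of $k$ features, and every decision tree of depth $k$. Likewise, choosing a binary classifier from a fixed class $\mathcal H$ takes budget $\ln(2|\mathcal H|)$.

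## 4. A general procedure for selection inside the Markov blanket

### 4.1 Selection of direct effects and direct causes

Let $\bar Q_i$ be the average of $Q_i$ over the two values of its last argument, and define $s_i$ by
$$Q_i(y\mid u,z)=\bar Q_i(y\mid u)\,\big(1+z\,s_i(y,u)\big).$$
A *context* is a pair $(i,u)$. It *holds* when the assignment $\boldsymbol U_i=u$ is true. It is *strong* if $\max_y|s_i(y,u)|$ exceeds a threshold $\rho$, and *weak* otherwise.

Taking the strongest children is not enough, because one shared spouse could switch all of them off. The procedure therefore limits the number of selected contexts that rely on any one assignment.

For direct causes, fix positive weights $w_j\ge\max|g_j|$ with $\sum_jw_j^2=v$, adding a zero term with $\boldsymbol Z_1=\emptyset$ if $p=0$. The procedure keeps the large terms and samples further terms by weight.

> **Budgeted blanket selection** (input $b,\varepsilon,\delta$)
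>
> 1. *Constants.* Put $\eta=\varepsilon/18$ and
> $$B=b+\ln\frac1{\delta\eta}+6,\qquad \rho=\frac{\eta}{\sqrt B},\qquad N=\Big\lceil\frac{2\ln(1/\eta)}{\gamma\rho^2}\Big\rceil .$$
> Let $M$ be the least integer such that $M\ge2\gamma^{-d}$ and $(1+M)^de^{-\gamma^{2d}M/(2d)}\le\eta$. For a large absolute constant $C_0$, put $r=\lceil C_0v/\eta^4\rceil$ and $K=r\lceil C_0vB/\eta^4\rceil$.
>
> 2. *Effects.* Take a maximal family $\mathcal C$ of strong contexts such that, for $0\le j\le d$, every assignment to $j$ variables is extended by at most $NM^{d-j}$ members of $\mathcal C$. Let $I$ index the children that have a context in $\mathcal C$. Select $Y_i$ and $\boldsymbol U_i$ for all $i\in I$.
>
> 3. *Causes.* Select $\boldsymbol Z_0$ and every $\boldsymbol Z_j$ with $w_j^2>v/K$. Draw $\nu$ uniformly from $\{K,K+r,\dots,2K-r\}$. Draw independent indices $J_1,\dots,J_\nu$ with $P(J_l=j)=w_j^2/v$, and select every $\boldsymbol Z_{J_l}$.
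>
> 4. Return the set $\boldsymbol W$ of selected variables.

Figure 4.1: The selection procedure. It uses neither the signs, the loss, the competing dialogue, nor any table outside the blanket and the target.

### 4.2 Predictivity and parsimony of the selected set

**Theorem 1:** For all bounds $(d,\gamma,v)$ and every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. In any randomly signed network with these bounds, and for any $b\ge1$ and $\delta\in(0,1)$, the procedure returns $\boldsymbol W\subseteq MB(T)$ with
$$|\boldsymbol W|\le C\,\big(b+\ln(1/\delta)\big).$$
For every dialogue $\Gamma$ with budget $b$, with probability at least $1-\delta$ over the signs,
$$\mathbb E\,R(\boldsymbol W)\le R(\Gamma)+\varepsilon ,$$
where the expectation is over step 3. For fixed $d$, the constant $C$ is polynomial in $v$, $1/\gamma$ and $1/\varepsilon$.

The size bound does not involve the number of variables or the size of the blanket.

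**Corollary 1:** With probability at least $1-1/n$ over the signs, the following holds for all $k\ge1$ at once. There is $\boldsymbol W_k\subseteq MB(T)$ with
$$|\boldsymbol W_k|\le3Ck\ln(nq),\qquad R(\boldsymbol W_k)\le\min_{|\boldsymbol S|\le k}R(\boldsymbol S)+\varepsilon .$$
The same set is within $\varepsilon$ of the best decision tree of depth $k$ on all the variables.

**Proof:** Apply Theorem 1 with $b=k\ln(nq)$ and $\delta=n^{-2k}$, take the best outcome of step 3, and sum the failure probabilities over $k$. □

When the target has few direct causes, the matching classifier can also be fitted from few samples.

**Corollary 2:** Suppose that $p=0$ and the loss is the zero-one loss. With probability at least $1-2\delta$, empirical risk minimization over a class of linear classifiers on $\boldsymbol W$ attains error at most $R(\Gamma)+2\varepsilon$ from $O(b+\ln(1/\delta))$ samples. The implied constant depends only on $d,\gamma,q,\varepsilon$.

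Once $\boldsymbol W$ is given, $O(k\log n)$ samples therefore suffice to match what any learner could do with any $k$ features and unlimited data. The proof follows that of Theorem 1 in the Appendix.

## 5. The exact constant for direct effects with additive Gaussian noise

In this section variables may be real-valued, the mechanism of $T$ is arbitrary, and
$$Y_i=f_i(\boldsymbol U_i)+\sigma_i\beta_iT+e_i,\qquad \beta_1\ge\beta_2\ge\dots\ge0 .$$
The noises $e_i$ are independent standard normal variables. The functions $f_i$ and the sizes of the $\boldsymbol U_i$ are unrestricted. The signs are uniform and are drawn last. Let $\boldsymbol W_K$ consist of the parents of $T$, together with $Y_i$ and $\boldsymbol U_i$ for $i\le K$. We use the zero-one loss, and write $\Phi$ for the standard normal distribution function.

**Theorem 2:** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $\mathcal H$ be a finite class of classifiers on $X$, fixed before the signs are drawn, and put $b=\ln(|\mathcal H|/\delta)$. If
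$$K\ge 2b+C_\varepsilon(1+\sqrt b),$$
then with probability at least $1-\delta$,
$$R(\boldsymbol W_K)\le\min_{h\in\mathcal H}P\big(h(X)\ne T\big)+\varepsilon .$$

The leading term does not depend on $\varepsilon$, the effect sizes or the graph. For instance, the best of $n$ binary biomarkers, wherever they lie, is worth at most $(2+o(1))\ln n$ of the strongest direct effects.

**Proposition 1:** The constant 2 in Theorem 2 cannot be reduced.

**Proof:** Fix $0<\alpha<\alpha'<2$. Let $T$ be uniform, with no parents or spouses. Give it $H$ blocks of $r$ children, all with $\beta=1/\sqrt{\ln H}$. Let $h_l$ be the sign of the sum of block $l$. Its error is $\Phi(-\beta S_l)$, where $S_l$ is the sum of the signs in that block divided by $\sqrt r$.

Take $H$ large and then $r$ large. By the central limit theorem, $\max_lS_l\ge\sqrt{\alpha'\ln H}$ with probability close to one. The best $h_l$ then has error at most $\Phi(-\sqrt{\alpha'})$. Any set of at most $\alpha\ln H$ children has error at least $\Phi(-\sqrt\alpha)$. □

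## 6. Networks in which non-causal features have an advantage

All examples use the zero-one loss.

### 6.1 The logarithmic factor is unavoidable

**Proposition 2:** For all odd $k$ and $r$ there is a randomly signed binary network with bounds $(1,1/4,1)$ and $n=k(r+2^r)$ in which, for all signs, every $\boldsymbol W\subseteq MB(T)$ that comes within $1/72$ of the best $k$ features has
$$|\boldsymbol W|\ge \frac{k}{648}\log_2\frac{n}{2k}.$$

**Proof:** We first record a fact about majorities. If $r$ independent signs each have mean $x\le r^{-1/2}$, the derivative in $x$ of the mean of their majority is
$$r\binom{r-1}{(r-1)/2}2^{1-r}(1-x^2)^{(r-1)/2}\ge\frac{\sqrt r}3\qquad(x\ge0).$$
By monotonicity, a common mean of at least $\beta\in[0,r^{-1/2}]$ gives a majority with mean at least $\beta\sqrt r/3$.

Let $T$ be uniform, with $m=kr$ children in $\{-1,1\}$ and no spouses. Let $\mathbb E[Y_i\mid T]=\sigma_i\beta T$, where $\beta=1/(2\sqrt m)$. Split the children into $k$ blocks of size $r$. For each block and each of the $2^r$ sign patterns, add a variable equal to the majority of the block multiplied by that pattern.

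Choose in each block the variable with the true pattern. By two uses of the fact above, the majority of these $k$ variables has correlation at least $1/18$ with $T$. Its error is at most $1/2-1/36$.

Given either value of $T$, the law of any $K$ children has relative entropy at most $K\beta^2$ from the uniform law. By Pinsker's inequality their error is at least
$$\tfrac12-\tfrac12\sqrt{K/(2m)}.\tag{1}$$
Coming within $1/72$ therefore requires $K\ge kr/648$. Finally, $r\ge\log_2(n/2k)$. □

### 6.2 None of the assumptions can be dropped

**Proposition 3:** Drop the randomness of the signs, or any one of the bounds $\gamma,d,v$. Then $O(\log n)$ features can be better, by a constant margin, than every set of $o(n)$ members of the blanket.

**Proof:** In the first three examples $T$ is uniform and has no parents.

*Signs.* Take $m$ children as in Proposition 2, with all $\sigma_i=1$, and add their majority. This one feature has error at most $1/2-1/12$, while (1) still applies.

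*The bound $\gamma$.* Let $Y_i=\sigma_iT$ with probability $1/m$, and let $Y_i$ be blank otherwise. Add $O(\log m)$ bits that encode the index and value of the first non-blank child. They give error at most $1/(2e)$. Any $K$ children give error at least $(1-K/m)/2$.

*The bound $d$.* Let $\log_2m$ uniform spouses encode an index $U$, and let $Y_i\in\{-1,1\}$ have conditional mean $\frac12\sigma_iT\,1\{U=i\}$. The spouses and an added variable equal to $Y_U$ give error $1/4$. The spouses and $K$ children give error $1/2-K/(4m)$.

*The bound $v$.* Let $\log_2p$ uniform bits encode an index $U$. Let the parents of $T$ be $Z_j=1\{U=j\}$, and let $T=\sum_j\omega_jZ_j$. The bits determine $T$. With high probability the signs are nearly balanced, and then any $K$ parents give error at least $1/2-K/p-o(1)$. □

## 7. Discussion

### 7.1 Main findings

Under independent mechanisms, the trade-off between parsimony and predictivity can be approximately attained inside the blanket at every budget. A remote variable can stand in for many blanket members only if it is aligned with the directions of their effects. A search among $n$ candidates buys about $\log n$ bits of such alignment, and Theorem 2 converts this amount into a number of direct effects.

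The results are consistent with both empirical findings of Aliferis et al. (2010a). Corollary 1 limits what causal selection can lose. Proposition 2 shows that the most compact predictors can still lie outside the blanket, so good predictivity does not establish causal proximity.

Some coordination between mechanisms is tolerated. If the law of the signs has density at most $e^{b'}$ with respect to the uniform law, replacing $\delta$ by $\delta e^{-b'}$ shows that $O(b')$ further features suffice.

### 7.2 Limitations and open problems

The theorems locate good feature sets. The procedure of Figure 4.1 uses the local structure and the effect sizes, and we have not analyzed their estimation or any existing discovery algorithm. The blanket variables must be observed, although all other variables may be hidden. The constant in Theorem 1 is large and has not been optimized.

We have treated only binary targets and bounded losses. It also remains open whether the constant 2 of Theorem 2 holds for general dialogues.

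## Appendix A.

Besides the inequalities of Pinsker and McDiarmid and the martingale central limit theorem (Hall and Heyde, 1980), we use three published results. In Facts 2 and 3, $\omega$ is a uniform sign vector and $c_1,C_1$ are positive absolute constants.

**Fact 1** (Hadar et al., 2019, Theorems 4 and 5, and inequality (10), in the arXiv version). Let $(\sigma_i,\xi_i)$ be independent pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of any interactive protocol between a party holding $\sigma$ and a party holding $\xi$. The relative entropy of the law of $\Pi$ from its law at correlation zero is at most $\rho^2H(\Pi)$.

**Fact 2** (Talagrand, 1996). If $f$ is convex and $L$-Lipschitz, then $P(|f(\omega)-\mathbb Ef|>x)\le C_1e^{-c_1x^2/L^2}$.

**Fact 3** (the $L^1$ Berry–Esseen bound; Chen et al., 2011). For every vector $a$,
$$\big|\,\mathbb E|\omega\cdot a|-\sqrt{2/\pi}\,|a|\,\big|\le C_1\max_j|a_j| .$$

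### Proof of Theorem 1

The empty assignment gives $|\mathcal C|\le NM^d$. Hence $|\boldsymbol W|\le(d+1)NM^d+4dK$, which is the size bound.

Subtracting $\min_a\ell(t,a)$ from $\ell(t,\cdot)$ shifts all risks equally. We may therefore assume that each value of $T$ has an action with zero loss.

Let $\pi_t(x)=P(T=t\mid\text{parents})$, and let $P^t$ be the law of $X$ when $T$ is set to $t$. A predictor $f$ has risk $\sum_t\mathbb E^t[\pi_t\,\ell(t,f)]$. We define two modifications of $P^t$.

- In $\tilde P^t$, each child $i\notin I$ uses $\bar Q_i$ in its strong contexts.
- In $\bar P^t$, each child $i\notin I$ uses $\bar Q_i$ in all contexts.

If $\mu$ is the law in which every child uses $\bar Q_i$, then
$$\bar P^t(x)=\mu(x)L_t(x),\qquad L_t=\prod_{i\in I}\big(1+t\sigma_is_i(Y_i,\boldsymbol U_i)\big).\tag{2}$$
Let $F$ be the event that at least $N$ members of $\mathcal C$ hold. Let $D$ be the event that a strong context of some child $i\notin I$ holds. The laws $P^t$ and $\tilde P^t$ agree at every point outside $D$.

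**Lemma 1:** For all signs and both values of $t$:

a. $P^t(D\setminus F)\le\eta$ and $\tilde P^t(D\setminus F)\le\eta$;

b. $\mathbb E^t\big[1_F\sqrt{L_{-t}/L_t}\,\big]\le\eta$.

**Proof:** (a) Call an assignment to $j$ variables *full* if exactly $NM^{d-j}$ members of $\mathcal C$ extend it. By double counting, there are at most $\binom djM^j$ of these, and so at most $(1+M)^d$ full assignments in all. By maximality, every strong context outside $\mathcal C$ extends a full assignment. Thus some full assignment is true on $D$. If it has $d$ variables, the $N$ members extending it all hold, and $F$ occurs.

Either law can be sampled as follows. Give each variable in $\bigcup_i\boldsymbol U_i$ an independent *mark*, which equals each of its values with probability $\gamma$ and is otherwise blank. Proceed in topological order. A variable takes the value of its mark if the mark is not blank, and is otherwise drawn from the remainder of its table. This is possible because all entries are at least $\gamma$.

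Fix a full assignment $c$ to $j<d$ variables. Let $\varphi_c$ be the fraction of members extending $c$ whose remaining values all agree with the marks. Then $\mathbb E\varphi_c\ge\gamma^d$.

For each variable outside $c$, take the largest fraction of these members that assign it a common value. Changing the mark of that variable changes $\varphi_c$ by at most this fraction. Each fraction is at most $1/M$, by the limit on assignments to $j+1$ variables, and the fractions sum to at most $d$. McDiarmid's inequality gives
$$P(\varphi_c<\gamma^d/2)\le e^{-\gamma^{2d}M/(2d)}.$$
By the choice of $M$, with probability at least $1-\eta$ we have $\varphi_c\ge\gamma^d/2$ for every such $c$. In that case, if any such $c$ is true, at least $NM\gamma^d/2\ge N$ members hold.

(b) Put $\kappa_i(u)=\sum_y\bar Q_i(y\mid u)\sqrt{1-s_i(y,u)^2}$. Always $\kappa_i\le1$, and $\kappa_i\le e^{-\gamma\rho^2/2}$ in a strong context. Moreover,
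$$\mathbb E^t\Big[\sqrt{L_{-t}/L_t}\,\Big/\prod_{i\in I}\kappa_i(\boldsymbol U_i)\Big]=1,$$
because this is the total mass of the network whose selected children use the tables $\bar Q_i\sqrt{1-s_i^2}/\kappa_i$. On $F$, at least $N$ distinct selected children are in strong contexts. So $\prod_i\kappa_i\le e^{-N\gamma\rho^2/2}\le\eta$ there. □

The next lemma will remove the weak direct effects.

**Lemma 2:** Two parties hold sign vectors $\sigma$ and $\xi$. They run a protocol with shared coins and at most $e^{b'}$ transcripts, which ends in acceptance or rejection. Let $p_\rho(\sigma)$ be the acceptance probability when the $\xi_i$ are independent with means $\rho\sigma_i$. For uniform $\sigma$,
$$P\big(|p_\rho(\sigma)-p_0(\sigma)|>\eta\big)\le2\exp\big(b'+1-2\eta^2/\rho^2\big).$$

**Proof:** Suppose that $A=\{\sigma:p_\rho(\sigma)-p_0(\sigma)>\eta\}$ has probability $\alpha>0$. We build a new protocol whose coins include independent uniform sign vectors $\tau^1,\tau^2,\dots$. The first party sends the least $J$ for which the coordinatewise product $\sigma\tau^J$ lies in $A$. The parties then run the old protocol on $\sigma\tau^J$ and $\xi\tau^J$.

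The vector $\sigma\tau^J$ is uniform on $A$. The products $\sigma_i\xi_i$ are unchanged, and are independent of $\sigma$ and the coins. So the new acceptance probabilities at correlations $\rho$ and $0$ differ by more than $\eta$.

Since $J$ is geometric, $H(J)\le1+\ln(1/\alpha)$. Apply Fact 1 for each value of the coins, average, and use Pinsker's inequality. This gives
$$2\eta^2\le\rho^2\big(b'+1+\ln(1/\alpha)\big).$$
The opposite deviation is treated in the same way. □

We turn to the direct causes. Let $\mathcal G$ denote the draws of step 3 together with the values of the variables selected in that step. From here on, expectations include these draws, which are independent of $X$.

**Lemma 3:** Let $X$ have any fixed law, and let $\mathcal B$ be a fixed family of at most $3e^b/\eta$ events. With probability at least $1-\delta/4$ over $\omega$, every partition $\Pi$ of the values of $X$ into members of $\mathcal B$ satisfies
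$$\mathbb E\,\big|\mathbb E[\pi_t\mid\Pi,\mathcal G]-\mathbb E[\pi_t\mid\mathcal G]\big|\le\eta\qquad(t=\pm1).$$

**Proof:** Write $g=(g_1,\dots,g_p)$. For an event $A$ of positive probability, draw $X$ conditionally on $A$, and let $X'$ be a conditionally independent copy given $A$ and $\mathcal G$. Define the seminorm
$$\|u\|_A=\mathbb E\,\big|u\cdot(g(X)-g(X'))\big| .$$
Let $\Omega$ be the sure event.

*Step 1: reduction to seminorms.* Let $G_0$ and $G_1$ be the conditional distribution functions of $\omega\cdot g(X)$ given $\mathcal G$ and given $(\Pi,\mathcal G)$. Two independent draws from a distribution function $G$ have expected distance $2\int G(1-G)$. Since $\mathbb E[G_1\mid\mathcal G]=G_0$,
$$\Delta_\Pi(\omega):=\|\omega\|_\Omega-\sum_{A\in\Pi}P(A)\|\omega\|_A=2\,\mathbb E\int(G_1-G_0)^2 .$$
The difference of conditional expectations in the lemma is $\pm\int(G_0-G_1)\psi'$, where $\psi'$ is the derivative of $\psi(\boldsymbol Z_0,\cdot)$. Also $\int\psi'^2\le1$. By the Cauchy–Schwarz inequality, it suffices to show that $\Delta_\Pi(\omega)\le2\eta^2$.

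*Step 2: concentration.* The quantity
$$\frac vK\sum_{l\le K}\frac{u_{J_l}\,g_{J_l}(X)}{w_{J_l}^2}$$
is determined by $\mathcal G$. Given $X$, it has mean $u\cdot g(X)$ and variance at most $v|u|^2/K$. Therefore, for every $A$,
$$\|u\|_A^2\le2\,\mathbb E\big[\operatorname{Var}(u\cdot g\mid A,\mathcal G)\,\big|\,A\big]\le2v|u|^2/K .$$
Each seminorm is thus convex and $\sqrt{2v/K}$-Lipschitz. Apply Fact 2 and a union bound over $\mathcal B\cup\{\Omega\}$. For large $C_0$, with probability at least $1-\delta/4$, every $\|\omega\|_A$ is within $\eta^2/2$ of its mean. Then $\Delta_\Pi(\omega)\le\mathbb E_\omega\Delta_\Pi+\eta^2$ for all $\Pi$ at once.

*Step 3: the mean.* It remains to show that $\mathbb E_\omega\Delta_\Pi\le\eta^2$ for each fixed $\Pi$. Let $X'$ be a conditionally independent copy of $X$ given $(\Pi,\mathcal G)$, and let $X''$ be one given $\mathcal G$. Put $a'=g(X)-g(X')$ and $a''=g(X)-g(X'')$. The large terms are determined by $\mathcal G$, so every entry of these vectors is at most $2\sqrt{v/K}$ in absolute value. Fact 3 gives
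$$\mathbb E_\omega\Delta_\Pi\le\big|\,\mathbb E|a''|-\mathbb E|a'|\,\big|+4C_1\sqrt{v/K}.$$

Draw $r$ further indices $J_{\nu+1},\dots,J_{\nu+r}$. For $a\in\{a',a''\}$ put
$$V(a)=\frac vr\sum_{l=\nu+1}^{\nu+r}\frac{a_{J_l}^2}{w_{J_l}^2}\in[0,4v].$$
Given $a$, this has mean $|a|^2$ and variance at most $4v|a|^2/r$. Hence $\mathbb E\big|\sqrt{V(a)}-|a|\big|\le2\sqrt{v/r}$.

Let $O,O',O''$ be the values of the newly drawn sets $\boldsymbol Z_{J_l}$ in $X,X',X''$. Condition on $\mathcal G$ and the new indices. The law of $(O,O'')$ is then the product of the marginals of $(O,O')$. The expected relative entropy between the two laws is the conditional mutual information of $O$ and $O'$. This is at most the conditional mutual information of $O$ and $\Pi$, because $O$ and $O'$ are independent once $\Pi$ is also given.

By the chain rule, the last quantity sums to at most $H(\Pi)\le B$ over the $K/r$ values of $\nu$. Pinsker's inequality now gives
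$$\big|\mathbb E\sqrt{V(a'')}-\mathbb E\sqrt{V(a')}\big|\le\sqrt{2vBr/K}.$$
Altogether,
$$\mathbb E_\omega\Delta_\Pi\le4\sqrt{v/r}+\sqrt{2vBr/K}+4C_1\sqrt{v/K},$$
which is at most $\eta^2$ for large $C_0$. □

**The local predictor.** Put $\hat\pi_t=\mathbb E[\pi_t\mid\mathcal G]$. The parents of $T$ have the same law under all the laws above, so this is unambiguous. Put $\theta=L_1/(L_1+L_{-1})$, and let $\hat\theta$ be $\theta$ rounded down to a multiple of $\eta$.

Define $h^*$ as follows. On $F$, it picks a value $t$ with the larger $L_t$ and plays an action with zero loss for that value. Off $F$, it plays an action minimizing
$$\hat\theta\,\hat\pi_1\,\ell(1,a)+(1-\hat\theta)\,\hat\pi_{-1}\,\ell(-1,a).\tag{3}$$
This predictor reads only $\boldsymbol W$, and it does not depend on the signs of unselected children. By Lemma 1(b), the event $F$ contributes at most $2\eta$ to its risk.

**Transfer to the simplified network.** For each value of the signs, let $h$ be the predictor of an optimal strategy for $\Gamma$. For $f\in\{h,h^*\}$ and $t=\pm1$, put $\phi=\ell(t,f)1_{F^c}$. We claim that with probability at least $1-\delta$, in all four cases, consecutive terms of
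$$\mathbb E^t[\pi_t\phi],\qquad\tilde{\mathbb E}^t[\pi_t\phi],\qquad\bar{\mathbb E}^t[\pi_t\phi],\qquad\bar{\mathbb E}^t[\hat\pi_t\phi]\tag{4}$$
differ by at most $\eta$.

The first difference is at most $\eta$ by Lemma 1(a), since the two laws agree outside $D$ and $\phi$ vanishes on $F$.

For the second difference, fix $t$, $\omega$ and $(\sigma_i)_{i\in I}$, and make them known to both parties. Give the analyst the remaining signs, and give the laboratory a vector $(\xi_i)_{i\notin I}$. The laboratory simulates $X$ with $T$ set to $t$. For a child $i\notin I$, it uses $\bar Q_i$ in strong contexts, and in weak contexts it uses
$$\bar Q_i(y\mid u)\,\big(1+t\,\xi_i\,s_i(y,u)/\rho\big).$$
This is a probability table because $|s_i|\le\rho$ there. The simulated law is multilinear in $\xi$. It is therefore $\tilde P^t$ if the $\xi_i$ are independent with means $\rho\sigma_i$, and $\bar P^t$ if they are uniform.

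For $f=h$, the parties run the dialogue on the simulated $X$. The analyst then sends a random bit with mean $\ell(t,h)$, and the laboratory sends an independent bit with mean $\pi_t1_{F^c}$. They accept if both bits are one. For $f=h^*$, the laboratory alone sends one bit with mean $\pi_t\phi$. Each protocol has at most $4e^b$ transcripts, and its acceptance probabilities are the two middle terms of (4). By Lemma 2, the total failure probability is at most $32e^{b+1-2B}\le\delta/2$.

For the third difference, fix $\sigma$. The law $\bar P^t$ does not involve $\omega$. Each leaf of $\Gamma$ defines the event that $X$ agrees with all laboratory branches on the path to that leaf. Let $\mathcal B$ consist of the intersections of these events with the level sets of $(\hat\theta,1_F)$. This family does not involve $\omega$ either, and it has at most $3e^b/\eta$ members.

Whatever strategy is used, its leaf together with $(\hat\theta,1_F)$ defines a partition $\Pi$ into members of $\mathcal B$. For both predictors, $\phi$ is a function of $(\Pi,\mathcal G)$. Lemma 3 therefore bounds the third difference, with total failure probability at most $\delta/2$. This proves the claim.

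**Comparison.** By (2), the sum over $t$ of the last term of (4) is the integral of
$$\theta\,\hat\pi_1\,\ell(1,f)+(1-\theta)\,\hat\pi_{-1}\,\ell(-1,f)$$
against the measure $\mu\,(L_1+L_{-1})1_{F^c}$, averaged over step 3. That measure has mass at most 2. The integrand is within $\eta$ of (3), which $h^*$ minimizes. So the sum for $h^*$ exceeds the sum for $h$ by at most $4\eta$.

Passing through (4) costs at most $6\eta$ for each predictor, and the loss of $h$ on $F$ is nonnegative. Hence
$$\mathbb E\,R(\boldsymbol W)\le R(\Gamma)+2\eta+12\eta+4\eta=R(\Gamma)+\varepsilon .\qquad\square$$

### Proof of Corollary 2

Here $\hat\pi_t=\pi_t$, so the third difference in (4) is zero and no rounding is needed. Replace $h^*$ by the rule that maximizes $\pi_tL_t$. Off $F$ it is the exact minimizer in the comparison above. When it errs at $T=t$ we have $\pi_t\le\sqrt{L_{-t}/L_t}$, so $F$ again contributes at most $2\eta$. Its error is thus at most $R(\Gamma)+\varepsilon$.

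This rule is a linear classifier in the indicators of the configurations of $\boldsymbol Z_0$ and of $(Y_i,\boldsymbol U_i)$, $i\in I$. There are at most $(1+|I|)q^{d+1}$ indicators. Empirical risk minimization in VC dimension $V$ has excess error at most $\varepsilon$, with probability $1-\delta$, after $O((V+\ln(1/\delta))/\varepsilon^2)$ samples (Anthony and Bartlett, 1999). □

### Proof of Theorem 2

For a random sign vector $\sigma$ with any law, write $\rho_i=\mathbb E[\sigma_i\mid\sigma_{<i}]$.

**Lemma 4:** For all $\bar w,\varepsilon>0$ there is $\beta_0>0$ with the following property. Suppose that all $\beta_i\le\beta_0$, and that $\sum_i\rho_i^2\beta_i^2\le w\le\bar w$ almost surely. Let $\xi_i=\beta_i\sigma_i+e_i$. Then every test $\phi(\xi)\in[0,1]$ satisfies
$$\mathbb E\phi\le\Phi\big(\Phi^{-1}(\mathbb E_0\phi)+\sqrt w\big)+\varepsilon/2,$$
where $\mathbb E_0$ refers to uniform signs.

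**Proof:** If not, there is a sequence of counterexamples with $\beta_0\to0$, $w\to w^*$ and $\mathbb E_0\phi\to\alpha$.

Let $\mu_i$ be the law of $\xi_i$ under a uniform sign. Given the earlier pairs $(\sigma_l,\xi_l)$, the variable $\xi_i$ has density $1+\zeta_i$ with respect to $\mu_i$, where $\zeta_i=\rho_i\tanh(\beta_i\xi_i)$. Define a law $Q$ by drawing $\xi_i$ from $\mu_i$ instead, while keeping the conditional law of $\sigma_i$ given $\xi_i$ and the earlier pairs. Under $Q$, the vector $\xi$ has the same law as under uniform signs. The original law has the positive density $\prod_i(1+\zeta_i)$ with respect to $Q$.

Under $Q$ the $\zeta_i$ are martingale differences. Since $|\tanh x|\le|x|$, their total conditional variance $V$ is at most $w'=w(1+\beta_0^2)$. Their conditional third and fourth absolute moments sum to $O(\beta_0\bar w)$.

Append one observation that is $N(\sqrt{w'-V},1)$ under the original law and $N(0,1)$ under $Q$. Let $\Lambda$ be the resulting likelihood ratio. The total conditional variance is now exactly $w'$. Also $\sum_i\zeta_i^2-V$ and $\sum_i|\zeta_i|^3$ tend to zero in probability. Expanding the logarithm and applying the martingale central limit theorem, we find that under $Q$, $\ln\Lambda$ converges in law to $N(-w^*/2,w^*)$.

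For every $c>0$,
$$\mathbb E\phi=\mathbb E_Q[\Lambda\phi]\le c\,\mathbb E_0\phi+1-\mathbb E_Q\min(\Lambda,c).$$
The right side converges to the same expression for a level-$\alpha$ test of $N(0,1)$ against $N(\sqrt{w^*},1)$. By the Neyman–Pearson lemma, the infimum of that limit over $c$ is $\Phi(\Phi^{-1}(\alpha)+\sqrt{w^*})$. This is a contradiction. □

**Setting aside the strongest effects.** We may assume $K\le m$, since otherwise $\boldsymbol W_K=MB(T)$. Choose $\bar w>0$ with $\Phi(-\sqrt{\bar w})\le\varepsilon$, and take $\beta_0$ from Lemma 4. Put $J=\lceil\bar w/\beta_0^2\rceil$ and $L=\ln(2/\varepsilon)$. Choose $C_\varepsilon$ so that the hypothesis implies
$$K-J\ge2\big(\sqrt L+\sqrt{b+L}\big)^2 .$$

Let $\xi_i=Y_i-f_i(\boldsymbol U_i)=\sigma_i\beta_iT+e_i$. If $\sum_{i\le K}\beta_i^2\ge\bar w$, the sign of $\sum_{i\le K}\sigma_i\beta_i\xi_i$ has error at most $\varepsilon$, and we are done. Otherwise $\beta_i\le\beta_0$ for all $i>J$, and $w=\sum_{J<i\le K}\beta_i^2\le\bar w$.

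Fix $\sigma_1,\dots,\sigma_J$. Let $O$ consist of the non-descendants of $T$ and of $\xi_1,\dots,\xi_J$. Put
$$G=w^{-1/2}\sum_{J<i\le K}\sigma_i\beta_i\xi_i,$$
or let $G$ be independent standard normal noise if $w=0$. Given $T$, the variable $G$ is $N(T\sqrt w,1)$ and is independent of $O$. The Bayes error $R^*$ based on $(O,G)$ does not depend on the remaining signs. The Bayes rule uses the non-descendants only through the parents of $T$, so $R(\boldsymbol W_K)\le R^*$.

Fix $h\in\mathcal H$. Let $A$ be the set of remaining sign vectors for which $h$ has error below $R^*-\varepsilon$. By a union bound, it suffices to show that $A$ has probability below $e^{-b}$. Suppose otherwise, and draw the remaining signs uniformly from $A$.

**Bounding the biases.** Under this law, $\prod_i(1+\rho_i\sigma_i)=1/P(A)\le e^b$. For $\lambda\in(0,1)$ the binomial series gives
$$\mathbb E\big[(1+\rho_i\sigma_i)^{-\lambda}\mid\sigma_{<i}\big]=\frac{(1+\rho_i)^{1-\lambda}+(1-\rho_i)^{1-\lambda}}2\le e^{-\lambda(1-\lambda)\rho_i^2/2}.$$
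Multiplying these bounds along the sequence yields
$$\mathbb E\exp\Big(\tfrac12\lambda(1-\lambda)\sum_i\rho_i^2\Big)\le e^{\lambda b}.$$
Take $\lambda=\sqrt L/(\sqrt L+\sqrt{b+L})$. Markov's inequality gives
$$P\Big(\sum_i\rho_i^2>K-J\Big)\le e^{-L}=\varepsilon/2 .$$

Modify the law by making the signs uniform from the first index at which this sum would exceed $K-J$. The change in total variation is at most $\varepsilon/2$. Under the modified law, $\sum_i\rho_i^2\le K-J$ and each $\rho_i^2\le1$. Since the $\beta_i$ are nonincreasing, $\sum_i\rho_i^2\beta_i^2\le w$.

**Comparison.** The vector $X$ can be generated from $O$ and $(\xi_i)_{i>J}$ by running the mechanisms in topological order, without using $T$ or the signs. So $h$ predicts $1$ with a probability $\phi(O,\xi)$ that involves neither.

Put $z(O)=\Phi^{-1}(\mathbb E_0\,\phi(O,\cdot))$. For each value of $O$, apply Lemma 4 to $\phi$ and the modified law of $\sigma$, and then to $1-\phi$ and the law of $-\sigma$. Given $O$ and $T=t$, the classifier $h$ is correct with probability at most
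$$\Phi\big(t\,z(O)+\sqrt w\big)+\varepsilon/2 .$$
The first term is exactly the success probability of the rule that predicts $1$ when $G>-z(O)$.

The average error of $h$ is therefore at least $R^*-\varepsilon/2$ under the modified law, and at least $R^*-\varepsilon$ under the uniform law on $A$. This contradicts the definition of $A$. □

## References

C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani and X. D. Koutsoukos. (2010a) Local causal and Markov blanket induction for causal discovery and feature selection for classification. Part I: Algorithms and empirical evaluation. *Journal of Machine Learning Research*, 11, 171-234.

C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani and X. D. Koutsoukos. (2010b) Local causal and Markov blanket induction for causal discovery and feature selection for classification. Part II: Analysis and extensions. *Journal of Machine Learning Research*, 11, 235-284.

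M. Anthony and P. L. Bartlett. (1999) *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

M. Beraha, A. M. Metelli, M. Papini, A. Tirinzoni and M. Restelli. (2019) Feature selection via mutual information: new theoretical insights. arXiv:1907.07384.

L. H. Y. Chen, L. Goldstein and Q.-M. Shao. (2011) *Normal Approximation by Stein's Method*. Springer.

T. M. Cover and J. M. Van Campenhout. (1977) On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7, 657-661.

D. L. Donoho. (1993) Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis*, 1, 100-115.

P. Gopalan, R. Meka and O. Reingold. (2013) DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22, 275-310.

U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. (2019) Communication complexity of estimating correlations. *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1901.09100.

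U. Hadar and O. Shayevitz. (2019) Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory*, 65.

P. Hall and C. C. Heyde. (1980) *Martingale Limit Theory and Its Application*. Academic Press.

D. Heckerman, D. Geiger and D. M. Chickering. (1995) Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20, 197-243.

D. Janzing and B. Schölkopf. (2010) Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56, 5168-5194.

D. Koller and M. Sahami. (1996) Toward optimal feature selection. *Proceedings of the International Conference on Machine Learning*.

A. Montanari. (2008) Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 385-403.

P. Raghavendra and N. Tan. (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

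K. R. Sahasranand and H. Tyagi. (2021) Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory*, 67. arXiv:2005.10571.

G. J. Székely and M. L. Rizzo. (2013) Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 1249-1272.

M. Talagrand. (1996) A new look at independence. *Annals of Probability*, 24, 1-34.

I. Tsamardinos and C. F. Aliferis. (2003) Towards principled feature selection: relevancy, filters and wrappers. *Proceedings of the Ninth International Workshop on Artificial Intelligence and Statistics*.

S. Wan, A. Gorantla, H. Liu and K. S. Candan. (2026) The good, the bad, and the ugly of Markov boundary for tabular prediction. arXiv:2605.29411.

K. Yu, L. Liu and J. Li. (2018) A unified view of causal and non-causal feature selection. arXiv:1802.05844.
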